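\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\allowdisplaybreaks

\title[Pooling Capacity of Transformers]{Pooling Capacity of Transformers for Permutation Invariant Polynomials: Logarithmic Width in the Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
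A Transformer can approximate a column-symmetric polynomial while using attention only to sum features of the columns. We ask how many sums are needed. For degree-$s$ polynomials on $[0,1]^{d\times n}$ with positive coefficients and maximum at most one, the construction of Takeshita and Imaizumi has one such attention layer and width of order $(2d)^s$. We show that, for long inputs and any small fixed accuracy, the optimal width has order $d\log s$. For fixed degree, the optimal error with $m$ sums has order $d/m$ when $d\lesssim m\lesssim\min\{nd,d^{\lfloor s/2\rfloor}\}$. Two attention layers attain this order, further layers do not improve it, and one layer falls short when $s\ge6$. Finally, for long inputs the error can be made arbitrarily small exactly when $m\ge\binom{d+\lfloor s/2\rfloor}{d}$. All lower bounds allow arbitrary continuous feed-forward maps.
\end{abstract}

\maketitle

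\section{Introduction}

In a Transformer, the columns of the input exchange information only through attention. The simplest attention layer gives all columns the same weight and thus computes an average. This already suffices to approximate permutation invariant functions, and the same mechanism underlies Deep Sets \cite{Zah17} and Sumformers \cite{Alb23}.

Takeshita and Imaizumi \cite{TI25} used this mechanism to approximate column-symmetric polynomials on $[0,1]^{d\times n}$. If the polynomial has degree $s$, positive coefficients and maximum at most one, they obtain error $8^sN^{-L}$ with width $12(2d)^sN$ and depth $2sL+3s$, for any $N,L$. These sizes do not depend on $n$. However, the width is exponential in the degree, and they single out its reduction as a main open direction.

Their network averages every monomial of degree at most $s$, although it only has to output one number. It is not clear how much of this information the target requires. We therefore count the scalars that are averaged, over all layers, and call this number the \emph{capacity} of the network. The features may depend on the target and on earlier averages.

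In this paper, we determine the required capacity in three regimes. At a small fixed accuracy it has order $d\log s$. This order is attained by a ReLU Transformer with one attention layer, all of whose layers have width $O(d\log s)$. At a fixed degree and accuracy $\varepsilon$ it has order $d/\varepsilon$, until it saturates. For long inputs it saturates at exactly $\binom{d+\lfloor s/2\rfloor}{d}$, so only half of the degree matters.

The main difficulty is that one term of the polynomial can be a product of $s$ averages, so that errors in the factors accumulate. We show that the distances of all these averages from $1$ can be described, with small \emph{relative} error in expectation, by $O(d\log s)$ bits. The description records the entrywise products of $1,2,4,\dots$ random columns. For the lower bounds, we find three inputs on which all averages agree in all layers, but the target has a large second difference.

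\subsection{Related Works}

\subsubsection{Approximation by Transformers}
Universality was proved in \cite{Yun20}. Furuya, de Hoop and Peyr\'e \cite{Fur24} obtain it for all lengths at fixed embedding dimension, using non-uniform attention and with no bound on the depth. Siegel et al.\ \cite{Sie26} give rates for H\"older functions, with an exponent proportional to $nd$. For the polynomials of \cite{TI25}, the best capacity bounds we know of are the number $\binom{d+s}{d}-1$ of power sums (see also \cite{Seg20,Alb23}) and the bound $2nd+1$, which holds for all continuous invariant functions \cite{Ami23,DG25}.

\subsubsection{Lower Bounds for Pooling}
With one pooling layer, universality requires capacity $n$ when $d=1$ \cite{Wag22}, and at least $d(n-1)$ in general \cite{Sye26}. The latter proof uses the Borsuk--Ulam theorem. These results do not concern bounded degree. Zweig and Bruna \cite{ZB22} prove an exponential $L^2$ lower bound for one pooling layer with analytic maps and complex inputs. Two of our hard polynomials follow their choice of sums of squared power sums. They ask about non-analytic maps and additional pooling layers. Our bounds allow both, but are in the uniform norm. Bhattacharyya \cite{Bha26} treats stacked pooling layers by communication complexity, assuming that the sums have finite precision.

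\subsubsection{Origins of the Techniques}
Sampling terms is Maurey's method \cite{Pis81}, and randomized rounding to a finite class is used in \cite{Sch98}. Our nested samples are inspired by Cohen's size-estimation sketches \cite{Coh97}. The two-layer construction combines the low $M^*$ estimate \cite{PT86} with a first-order correction, as in the estimation of quadratic functionals \cite{BR88}. The lower bounds combine the rectangle argument of communication complexity \cite{Yao79,Abe80} with the use of Borsuk's theorem for nonlinear widths \cite{DHM89}.

\subsection{Notation}
The input is $\X=(\x_1,\dots,\x_n)\in[0,1]^{d\times n}$, and $\|\cdot\|_\infty$ is the uniform norm on this cube. We write $|v|$ for the $\ell_1$ norm, $t_+=\max\{t,0\}$ and $[s]=\{1,\dots,s\}$. Throughout, $s\ge2$, $m\ge1$, $k=\lfloor s/2\rfloor$, and $\cA=\{\alpha\in\mathbb{Z}_{\ge0}^d:|\alpha|\le s\}$. The letter $C$ denotes absolute constants that may change from line to line. Logarithms are natural.

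\subsection{Paper Organization}
Section \ref{sec:pre} defines the networks and the targets, and Section \ref{sec:main} states the theorems. Section \ref{sec:out} formulates four propositions, which are proved in Sections \ref{sec:p1}--\ref{sec:p4} and combined in Section \ref{sec:comb}. Section \ref{sec:dis} discusses what remains open. The appendices contain the quoted facts and the proofs of auxiliary lemmas.

\section{Preliminaries}\label{sec:pre}

\subsection{Transformers and Pooling Networks}
We use the architecture of \cite{TI25}. Each block is a residual softmax attention layer followed by the column-wise map $z\mapsto z+W_2\,\mathrm{ReLU}(W_1z+b_1)+b_2$. The \emph{width} is the number of rows of the state, the \emph{hidden size} is the number of rows of $W_1$, and the \emph{depth} is the number of blocks. The input is padded with zero rows and one zero column. The output is a fixed entry of that extra column.

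\begin{defi}[Uniform Transformer]
A Transformer is \emph{uniform} if all key and query matrices vanish. Each attention layer then adds $W\bar z$ to every column, where $\bar z$ is the mean column and $W=\sum_hW_O^hW_V^h$. The layer is \emph{active} if $W\ne0$. The \emph{capacity} is the sum of $\operatorname{rank}W$ over all layers.
\end{defi}

The capacity is at most the width times the number of active layers. The network of \cite{TI25} is uniform and has one active layer.

\begin{defi}[Pooling network]
A \emph{pooling network} with $T$ rounds is a function $\cN(\X)=\rho(y_1,\dots,y_T)$, where
\[
y_t=\frac1n\sum_{j=1}^n\phi_t(\x_j,y_1,\dots,y_{t-1})\in\R^{m_t}
\]
and $\rho,\phi_1,\dots,\phi_T$ are continuous. Its \emph{capacity} is $m_1+\dots+m_T$.
\end{defi}

The two models have the same approximation power, as we verify in Appendix \ref{app:eq}.

\begin{lem}\label{lem:eq}
A uniform Transformer with $T$ active layers and capacity $m$ is a pooling network with $T$ rounds and capacity $m$. Conversely, every such pooling network is a uniform limit of such Transformers with one head, width $d+2m+1$ and depth $T+1$.
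\end{lem}

\subsection{Column-Symmetric Polynomials}
A polynomial in $\X$ is \emph{column-symmetric} if permuting the columns does not change it.

\begin{defi}[Target class and optimal error]
Let $\cF_s$ consist of the column-symmetric polynomials of degree at most $s$ with nonnegative coefficients and $\|f\|_\infty\le1$. Put
\[
\cE_T(m)=\sup_{f\in\cF_s}\ \inf_{\cN}\|f-\cN\|_\infty,
\]
where $\cN$ has at most $T$ rounds and capacity at most $m$. For $\cE_\infty(m)$, any number of rounds is allowed.
\end{defi}

The normalized power sums are $p_\alpha(\X)=\frac1n\sum_j\x_j^\alpha$, with $p_0=1$. We put $q_\alpha=1-p_\alpha$ and $p=(p_\alpha)_{\alpha\in\cA}$. Let $\cW$ be the set of tuples $\omega=(\alpha_1,\dots,\alpha_s)\in\cA^s$ with $\sum_t|\alpha_t|\le s$. For such a tuple, write
\[
p_\omega=\prod_{t=1}^sp_{\alpha_t},\qquad \boldsymbol q_\omega=(q_{\alpha_1},\dots,q_{\alpha_s})\in[0,1]^s.
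\]
The next lemma is proved in Appendix \ref{app:exp}. It is the only place where our upper bounds use positivity.

\begin{lem}\label{lem:exp}
Every column-symmetric polynomial $f$ of degree at most $s$ is a linear combination of the $p_\omega$, $\omega\in\cW$. If $f\in\cF_s$ and $n\ge s^2$, then
\begin{equation}\label{eq:exp}
f=\kappa\,\E_\omega[\sigma_\omega p_\omega]
\end{equation}
for some $0\le\kappa\le e$, some distribution on $\cW$, and signs $\sigma_\omega=\pm1$.
\end{lem}

\section{Optimal Capacity for Column-Symmetric Polynomials}\label{sec:main}

Our main theorem determines the dependence on the degree.

\begin{thm}\label{th:deg}
\begin{enumerate}
\item[(a)] Let $n\ge s^2$, $f\in\cF_s$ and $0<\varepsilon<1/2$. There is a single-head uniform Transformer $\mathrm{TF}$ with one active layer and $\|f-\mathrm{TF}\|_\infty\le\varepsilon$, whose width and hidden size are at most
\[
C\varepsilon^{-6}\,d\log s
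\]
and whose depth is at most $Cs\log(s/\varepsilon)$.
\item[(b)] If $n\ge8s$ and $m\le\frac1{14}d\log s$, then $\cE_\infty(m)\ge2^{-17}$.
\end{enumerate}
\end{thm}

Thus, for fixed $\varepsilon<2^{-17}$ and $n\ge4s^2$, the optimal width with one active layer is $\Theta(d\log s)$, and so is the optimal capacity at any depth. The number of parameters in (a) is polynomial in $d$, $s$ and $1/\varepsilon$, and is bounded independently of $n$.

The second theorem determines the dependence on the accuracy when the degree is fixed.

\begin{thm}\label{th:acc}
\begin{enumerate}
\item[(a)] For all $d,n,m$, we have $\cE_2(m)\le Cs^2d/m$ and $\cE_1(m)\le Cs\sqrt{d/m}$.
\item[(b)] If $n\ge2$ and $m\le\min\{\frac{nd}{12k},(\frac d{4k})^k\}$, then
\[
\cE_\infty(m)\ge4^{-k-2}\,\frac d{d+4km}.
\]
\item[(c)] If $2m\le(\frac d{4k})^k$ and $n\ge120\,m^{5/2}$, then $\cE_1(m)\ge4^{-k-3}m^{-1/2}$.
\end{enumerate}
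\end{thm}

At the upper end of the range in (c), one round has error of order at least $d^{-k/2}$, while two rounds have error of order $d^{-(k-1)}$. Hence one round is not optimal for $s\ge6$. The range in (b) is the largest possible up to a factor depending on $s$. Indeed, the error vanishes for $m\ge2nd+1$ by Fact \ref{f:inj}, and it also vanishes at the following threshold.

\begin{thm}\label{th:zero}
Let $D=\binom{d+k}{d}$.
\begin{enumerate}
\item[(a)] For every $n$, every column-symmetric polynomial of degree at most $s$, with coefficients of any sign, equals a pooling network with two rounds and capacity $D$.
\item[(b)] There is $c(d,s)>0$ such that $\cE_\infty(D-1)\ge c(d,s)$ for all $n\ge2D$.
\end{enumerate}
\end{thm}

\subsection{Examples}

\begin{ex}
Let $d=2$ and $s=4$. There are $14$ nonconstant power sums of degree at most $4$. By Theorem \ref{th:zero}, six averages suffice for any given target. For $n\ge12$, five do not suffice for all targets, however they are distributed over the layers.
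\end{ex}

\begin{ex}\label{ex:scale}
Let $I\ge1$, $g_i=17^{2(i-1)}$ and $r_i=2\cdot17^{I-i}$. The polynomial
\[
f(\X)=\frac1{dI}\sum_{a=1}^d\sum_{i=1}^I\Big(\frac1n\sum_{j=1}^nx_{aj}^{g_i}\Big)^{r_i}
\]
has degree $2\cdot17^{2(I-1)}$ and maximum one. Its term $(a,i)$ detects whether a fraction of order $1/r_i$ of the entries in row $a$ differ from $1$ by order $1/g_i$. These $dI$ events can be varied almost independently, which explains the factor $d\log s$.
\end{ex}

\section{Proof Outline}\label{sec:out}

Table \ref{tab} shows how the argument is divided.

\begin{table}[htbp]
\centering
\begin{tabular}{l|c|l}
Step & Statement & Used for\\\hline\hline
Short description of the input & Proposition \ref{p:dict} & Proposition \ref{p:sparse}\\
Short formula for the target & Proposition \ref{p:sparse} & Theorem \ref{th:deg}(a)\\
Recovery of power sums & Proposition \ref{p:sketch} & Theorem \ref{th:acc}(a)\\
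Indistinguishable inputs & Proposition \ref{p:coll} & Part (b) of each theorem
\end{tabular}
\caption{The steps of the proofs}\label{tab}
\end{table}

First, we replace the input by a random member of a small finite set.

\begin{prop}\label{p:dict}
For $0<\delta<1/2$ there is a finite set $\cD\subset[0,\infty)^{\cA}$ with
\[
\log|\cD|\le C\delta^{-2}\log(1/\delta)\,d\log s
\]
and the following property. For every $\X$ there is a random $\hat q\in\cD$ such that
\[
\E|\hat q_\alpha-q_\alpha(\X)|\le9\delta\Big(q_\alpha(\X)+\frac{1+|\alpha|}s\Big)\qquad(\alpha\in\cA).
\]
\end{prop}

Second, we sample terms of \eqref{eq:exp}. A term still has $s$ factors, so we merge its factors into a few groups. For $b:[s]\to[B]$ and $v\in[0,\infty)^s$, let
\[
H_b(v)=\prod_{i=1}^B\Big(1-\sum_{t:\,b(t)=i}v_t\Big)_+ .
\]
Only $B$ averages are needed to evaluate $H_b(\boldsymbol q_\omega)$.

\begin{prop}\label{p:sparse}
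Under the assumptions of Theorem \ref{th:deg}(a), there are integers $M,B$ with $MB\le C\varepsilon^{-6}d\log s$, tuples $\omega_l\in\cW$, maps $b_l:[s]\to[B]$, and numbers $c_l$ with $\sum_l|c_l|\le e$, such that
\[
\Big\|f-\sum_{l=1}^Mc_lH_{b_l}(\boldsymbol q_{\omega_l})\Big\|_\infty\le\frac\varepsilon2 .
\]
\end{prop}

For the optimal dependence on the accuracy, we instead recover all power sums in a weighted Euclidean norm.

\begin{prop}\label{p:sketch}
Let $w$ be a probability vector on $\cA$, and let $\|z\|_w^2=\sum_\alpha w_\alpha z_\alpha^2$. There are a linear map $S:\R^{\cA}\to\R^m$ and a continuous map $\zeta:\R^m\to[0,1]^{\cA}$ such that
\[
\|\zeta(Sp(\X))-p(\X)\|_w\le C\sqrt{d/m}\qquad\text{for all }\X.
\]
\end{prop}

Finally, the lower bounds for arbitrary depth share one argument. Let $\mathbb S^m$ be the unit sphere of $\R^{m+1}$.

\begin{prop}\label{p:coll}
\begin{enumerate}
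\item[(a)] Let $\cN$ be a pooling network of capacity at most $m$. Let $A:\mathbb S^m\to[0,1]^{d\times h}$ be continuous, where $2h\le n$, and fix $Z\in[0,1]^{d\times(n-2h)}$. For some $u$, the network takes the same value at
\[
\X_\pm=(A(\pm u),A(\pm u),Z)\qquad\text{and}\qquad\X_0=(A(u),A(-u),Z).
\]
In particular, $\|f-\cN\|_\infty\ge\frac14|f(\X_+)+f(\X_-)-2f(\X_0)|$ for every $f$.
\item[(b)] If $P>m$, there is an odd continuous map $v:\mathbb S^m\to[-1,1]^P$ such that, for every $u$, at least $P-m$ coordinates of $v(u)$ equal $\pm1$.
\end{enumerate}
\end{prop}

Note that each $p_\alpha(\X_0)$ is the midpoint of $p_\alpha(\X_+)$ and $p_\alpha(\X_-)$.

\section{Proof of Proposition \ref{p:dict}}\label{sec:p1}

\subsection{Estimation from Nested Products}
Let $I=\lceil\log_2s\rceil$ and $K=\lceil\delta^{-2}\rceil$. Draw $2^I$ columns of $\X$ uniformly with replacement, and let $z_i\in[0,1]^d$ be the entrywise product of the first $2^i$ of them. We call $(z_0,\dots,z_I)$ a \emph{chain}. Each coordinate of $z_i$ is nonincreasing in $i$. We draw $2K$ independent chains, which serve for all $\alpha$.

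Fix $\alpha$, and write $q=q_\alpha(\X)$ and $u_i=1-(1-q)^{2^i}$. Then
\[
\E[1-z_i^\alpha]=u_i\le\min\{1,2^iq\}.
\]
Since $u_{i+1}=2u_i-u_i^2$, the differences of $u_i/2^i$ telescope to
\[
q=\sum_{i=0}^{I-1}\frac{u_i^2}{2^{i+1}}+\frac{u_I}{2^I}.
\]
Let $U_i$ and $U_i'$ be the averages of $1-z_i^\alpha$ over the first and the last $K$ chains, and put
\begin{equation}\label{eq:est}
\tilde q=\sum_{i=0}^{I-1}\frac{U_iU_i'}{2^{i+1}}+\frac{U_I}{2^I}.
\end{equation}
Then $\E\tilde q=q$. A variable in $[0,1]$ with mean $u_i$ has variance at most $u_i$, so $\E|U_i-u_i|\le\delta\sqrt{u_i}$. By the independence of $U_i$ and $U_i'$,
\[
\E|U_iU_i'-u_i^2|\le\E U_i\cdot\E|U_i'-u_i|+u_i\,\E|U_i-u_i|\le2\delta u_i^{3/2}.
\]
The exponent $3/2$ makes the errors at different scales summable. For $q>0$,
\[
\sum_i2^{-i}u_i^{3/2}\le q\sum_i\min\{(2^iq)^{1/2},(2^iq)^{-1}\}\le6q,
\]
and for $q=0$ the sum vanishes. The last term of \eqref{eq:est} contributes at most $\delta\sqrt{q/2^I}\le\delta(q+1/s)$. Hence
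\begin{equation}\label{eq:esterr}
\E|\tilde q-q|\le7\delta(q+1/s).
\end{equation}

\subsection{Rounding}
Let $\Lambda=\{0\}\cup\{(\delta/s)(1+\delta)^l:0\le l\le L\}$, where $L$ is minimal subject to $\max\Lambda\ge\log(1/\delta)$. For each vector $z$ in each chain, write $z_a=e^{-\tau_a}$ with $\tau_a\in[0,\infty]$. Round $\tau_a$ down to $\bar\tau_a\in\Lambda$, and put $\bar z_a=e^{-\bar\tau_a}$. We claim that
\begin{equation}\label{eq:round}
(1-\delta)(1-z^\alpha)-\delta|\alpha|/s\ \le\ 1-\bar z^\alpha\ \le\ 1-z^\alpha .
\end{equation}
The second inequality is clear. If $\bar\tau_a=\max\Lambda$ for some $a$ with $\alpha_a\ge1$, then $1-\bar z^\alpha\ge1-\delta$, which gives the first. Otherwise $\bar\tau_a\ge(1-\delta)\tau_a-\delta/s$ for all $a$ with $\alpha_a\ge1$. The first inequality then follows because $1-e^{-t}$ is increasing, concave and $1$-Lipschitz on $[0,\infty)$, and vanishes at $0$.

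Define $\hat q_\alpha$ by \eqref{eq:est} with the rounded chains. The weights in \eqref{eq:est} sum to one, and all factors lie in $[0,1]$. Thus \eqref{eq:round} gives
\[
0\le\tilde q-\hat q_\alpha\le2\delta\tilde q+2\delta|\alpha|/s .
\]
Taking expectations and adding \eqref{eq:esterr} proves the error bound.

\subsection{Number of Descriptions}
The vector $\hat q$ is determined by $2Kd$ nondecreasing sequences of length $I+1$ in $\Lambda$. Let $\cD$ consist of all vectors obtained from such sequences. We have $|\Lambda|\le C\delta^{-1}\log(s/\delta)\le C\delta^{-2}(I+1)$. So the number of choices for one sequence is
\[
\binom{I+|\Lambda|}{I+1}\le(C\delta^{-2})^{I+1}.
\]
Therefore $\log|\cD|\le2Kd(I+1)\log(C\delta^{-2})$, as required.\qed

\section{Proof of Proposition \ref{p:sparse}}\label{sec:p2}

\subsection{Merging Factors}

\begin{lem}\label{lem:H}
Let $B\ge3$.
\begin{enumerate}
\item[(a)] If $v\in[0,1]^s$ and $b:[s]\to[B]$ is uniformly random, then
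\[
0\le\prod_t(1-v_t)-\E H_b(v)\le\frac{(\log B)^2}B.
\]
\item[(b)] For all $b$ and $v,v'\in[0,\infty)^s$, we have $|H_b(v)-H_b(v')|\le6|v-v'|/(1+|v|)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Within one group, the Bonferroni inequalities give
\[
0\le\prod(1-v_t)-\Big(1-\sum v_t\Big)_+\le\sum_{t<t'}v_tv_{t'}.
\]
All factors lie in $[0,1]$, so these errors add over the groups. Two indices share a group with probability $1/B$. Hence the difference in (a) lies between $0$ and $|v|^2/(2B)$. This suffices if $|v|\le\log B$. Otherwise the difference is at most $\prod_t(1-v_t)\le e^{-|v|}\le1/B$.

(b) Since $0\le H_b\le1$, we may assume $|v-v'|\le(1+|v|)/2$. Every $z$ on the segment from $v$ to $v'$ then has $|z|\ge(|v|-1)/2$. Along this segment $H_b$ is continuous and piecewise polynomial. A factor contributes to the derivative only where its group sum is at most $1$. There the product of the other factors is at most $e^{1-|z|}$. So the difference is at most $e^{(3-|v|)/2}|v-v'|$. Finally, $(1+t)e^{(3-t)/2}\le2e<6$ for $t\ge0$.
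\end{proof}

\subsection{Sampling Terms}
Let $\theta=(\omega,b)$, where $\omega$ has the distribution in \eqref{eq:exp} and $b$ is independent and uniform. Put $h_\theta(\X)=\sigma_\omega H_b(\boldsymbol q_\omega(\X))$. For $\hat q\in\cD$, define $\hat{\boldsymbol q}_\omega$ and $h_\theta(\hat q)$ in the same way. By Lemma \ref{lem:H}(a),
\begin{equation}\label{eq:bias}
\|f-\kappa\,\E_\theta h_\theta\|_\infty\le e(\log B)^2/B.
\end{equation}

Fix $\X$ and take the random $\hat q$ of Proposition \ref{p:dict}. Since $\sum_t(1+|\alpha_t|)\le2s$, we have $\E|\hat{\boldsymbol q}_\omega-\boldsymbol q_\omega|\le18\delta(1+|\boldsymbol q_\omega|)$ for every $\omega\in\cW$. Lemma \ref{lem:H}(b) cancels the last factor, and gives
\begin{equation}\label{eq:hull}
|h_\theta(\X)-\E_{\hat q}\,h_\theta(\hat q)|\le108\,\delta\qquad\text{for every }\theta.
\end{equation}

Draw independent copies $\theta_1,\dots,\theta_M$ and independent uniform signs $\tau_1,\dots,\tau_M$. The law of $\hat q$ in \eqref{eq:hull} does not depend on $\theta$. So Fact \ref{f:sym} gives
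\begin{align*}
\E\Big\|\frac1M\sum_lh_{\theta_l}-\E_\theta h_\theta\Big\|_\infty
&\le2\,\E\Big\|\frac1M\sum_l\tau_lh_{\theta_l}\Big\|_\infty\\
&\le216\,\delta+2\,\E\max_{\hat q\in\cD}\Big|\frac1M\sum_l\tau_lh_{\theta_l}(\hat q)\Big|\\
&\le216\,\delta+2\sqrt{2\log(2|\cD|)/M}.
\end{align*}
Take $\delta=\varepsilon/3000$ and $M=\lceil\delta^{-2}\log(2|\cD|)\rceil$. Some sample then has deviation at most $219\delta\le\varepsilon/(4e)$. Choose $B\le C\varepsilon^{-1}\log^2(1/\varepsilon)$ so that \eqref{eq:bias} is at most $\varepsilon/4$, and put $c_l=\kappa\sigma_{\omega_l}/M$. The total error is at most $\varepsilon/2$, and
\[
MB\le C\varepsilon^{-5}\log^3(1/\varepsilon)\,d\log s\le C\varepsilon^{-6}d\log s.
\]
This proves the proposition.\qed

\section{Proof of Proposition \ref{p:sketch}}\label{sec:p3}

Let $\cK\subset[0,1]^{\cA}$ be the convex hull of the vectors $(\x^\alpha)_{\alpha\in\cA}$ with $\x\in[0,1]^d$. It is compact and contains every $p(\X)$. Given $\x$, let $G_1,\dots,G_d\in\{0,\dots,s\}$ be independent with $\Pr(G_a\ge j)=x_a^j$ for $0\le j\le s$. Then $\x^\alpha=\Pr(\alpha\le G)$, where the order is coordinatewise. So $\cK$ lies in the convex hull of the indicators of the boxes $\{\alpha:\alpha\le G\}$.

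These boxes have VC dimension at most $d$. Indeed, among $d+1$ points choose one maximizer of each coordinate. A box that contains the chosen points contains them all. Let $\cK_w$ be the image of $\cK$ under $z\mapsto(\sqrt{w_\alpha}z_\alpha)_\alpha$. Gaussian width is unchanged by taking convex hulls, so Fact \ref{f:width}(a) bounds the Gaussian width of $\cK_w-\cK_w$ by $C\sqrt d$. Fact \ref{f:width}(b) now gives a linear map $S:\R^{\cA}\to\R^m$ such that
\[
z,z'\in\cK,\quad Sz=Sz'\quad\Longrightarrow\quad\|z-z'\|_w\le\eta:=C\sqrt{d/m}.
\]

By compactness, there is $\gamma>0$ such that $|Sz-Sz'|<\gamma$ implies $\|z-z'\|_w\le2\eta$ on $\cK$. Cover $S\cK$ by finitely many open $\gamma$-balls with centers $Sz_i$, $z_i\in\cK$. Take a subordinate partition of unity $(\chi_i)$ and put $\zeta(y)=\sum_i\chi_i(y)z_i$. Then $\|\zeta(Sz)-z\|_w\le2\eta$ on $\cK$. We extend $\zeta$ to $\R^m$ by nearest-point projection onto the convex set $S\cK$.\qed

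\section{Proof of Proposition \ref{p:coll}}\label{sec:p4}

(a) The vector $(y_1,\dots,y_T)$ at the input $(A(u),A(u),Z)$ depends continuously on $u$ and has at most $m$ coordinates. By the Borsuk--Ulam theorem, it agrees at $\X_+$ and $\X_-$ for some $u$. Suppose that $y_1,\dots,y_{t-1}$ take these common values at $\X_0$ as well. Then round $t$ applies the same feature map to all three inputs. Hence $y_t(\X_0)$ is the midpoint of $y_t(\X_+)$ and $y_t(\X_-)$, which are equal. By induction all averages agree, and so do the outputs. The stated inequality follows because the second difference of $\cN$ vanishes.

(b) For $i\in[P]$, let $L_i(u)=\sum_{j=0}^mu_ji^j$. A nonzero polynomial of degree at most $m$ has at most $m$ roots. So the $(m+1)$-st smallest of the numbers $|L_i(u)|$ is positive on $\mathbb S^m$. It is continuous, hence at least some $\lambda>0$. Let $v_i(u)$ be $L_i(u)/\lambda$ clipped to $[-1,1]$.\qed

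\section{Combining the Propositions to Prove the Theorems}\label{sec:comb}

\subsection{Proof of Theorem \ref{th:deg}(a)}
We implement the formula of Proposition \ref{p:sparse}, using the multiplication network of Fact \ref{f:mult} with $\gamma=\varepsilon/(12s)$. Its values stay in $[0,1]$, so the errors of successive multiplications add.

Consider one index $l$, with $\omega_l=(\alpha_1,\dots,\alpha_s)$. Each column computes the $B$ features
\[
\sum_{t:\,b_l(t)=i}(1-\x^{\alpha_t}),\qquad i\in[B].
\]
This takes at most $s$ multiplications, since $\sum_t|\alpha_t|\le s$. We perform them one after another, with $B$ accumulators and a bounded number of working units. The computed features are nonnegative, and their errors sum to at most $s\gamma$. All $l$ are processed in parallel and share one copy of $\x$.

One attention head writes $\frac{n+1}n$ times the mean of these $MB$ rows into $MB$ empty rows. The extra column contributes a constant, which a bias removes. For each $l$, we then multiply the factors of $H_{b_l}$ that belong to nonempty groups. There are at most $s$ of them, so $H_{b_l}(\boldsymbol q_{\omega_l})$ is obtained with error at most $2s\gamma$. The weighted sum over $l$ has error at most $2es\gamma\le\varepsilon/2$.

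The ReLU networks before and after the attention layer have width $O(d+MB)$ and depth $O(s\log(1/\gamma))$. A residual feed-forward layer can replace its state $z$ by $\mathrm{ReLU}(Wz+b)$, or by $Wz+b$, because $z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$. So the Transformer has the same sizes up to constant factors.\qed

\subsection{Proof of Theorem \ref{th:deg}(b)}
Take $f$ from Example \ref{ex:scale}, with $I$ maximal subject to $2\cdot17^{2(I-1)}\le s$. Then $f\in\cF_s$ and $r_i\le s$. Also $I\ge\max\{1,\log(s/2)/(2\log17)\}\ge\frac17\log s$, so $m\le dI/2$. Take $v=(v_{ai})$ from Proposition \ref{p:coll}(b) with $P=dI$.

For each $i\in[I]$, let $A(u)$ contain $\lfloor n/(8r_i)\rfloor$ columns of \emph{type $i$}, with entries
\[
1-\frac{1+v_{ai}(u)}{2g_i},\qquad a\in[d].
\]
Type $i$ makes up a fraction $w_i\in[\frac1{8r_i},\frac1{4r_i}]$ of the columns of $\X_\pm$, and $\sum_iw_i<1$. Let all entries of $Z$ equal $1$. Given a network of capacity at most $m$, choose $u$ by Proposition \ref{p:coll}(a).

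Fix $(a,i)$, and let $Q_\pm$ be the value of $\frac1n\sum_j(1-x_{aj}^{g_i})$ at $\X_\pm$. The contribution of type $l$ to $Q_\pm$ lies between $0$ and
\[
w_l\min\{1,g_i/g_l\}\le\frac{17^{-|l-i|}}{4r_i}.
\]
So the types $l\ne i$ contribute at most $1/(32r_i)$ in total, and $0\le Q_\pm\le1/(2r_i)$. Suppose that $|v_{ai}(u)|=1$. Then type $i$ contributes $0$ to one of $Q_\pm$, and
\[
w_i\big(1-(1-1/g_i)^{g_i}\big)\ge\frac1{16r_i}
\]
to the other. Hence $|Q_+-Q_-|\ge1/(32r_i)$.

On $[0,1/(2r_i)]$, the second derivative of $(1-Q)^{r_i}$ is at least $r_i^2/4$. The second difference of this term at $\X_+,\X_-,\X_0$ is therefore at least
\[
\frac{r_i^2}4\Big(\frac1{64r_i}\Big)^2=2^{-14}.
\]
This holds for at least half of the pairs $(a,i)$. The other terms have nonnegative second differences by convexity. Thus the second difference of $f$ is at least $2^{-15}$, and the error is at least $2^{-17}$.\qed

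\subsection{Proof of Theorem \ref{th:acc}(a)}
The constant $1/2$ has error at most $1/2$, so we may assume $m>2s^2d$. If $n<s^2$, the error is then zero by Fact \ref{f:inj}. Let $n\ge s^2$ and use \eqref{eq:exp}. We have $f=F\circ p$, where $F(z)=\kappa\,\E[\sigma_\omega\prod_tz_{\alpha_t}]$.

Let $w$ be the law of $\alpha_t$, for random $\omega$ and uniform $t\in[s]$. For $z,z'\in[0,1]^{\cA}$ and $\Delta=z-z'$, Taylor's formula and the Cauchy--Schwarz inequality give
\begin{align*}
|F(z)-F(z')|&\le\kappa\,\E\sum_t|\Delta_{\alpha_t}|\le es\|\Delta\|_w,\\
|F(z)-F(z')-\nabla F(z')\cdot\Delta|&\le\frac\kappa2\,\E\Big(\sum_t|\Delta_{\alpha_t}|\Big)^2\le\frac{es^2}2\|\Delta\|_w^2.
\end{align*}
Apply Proposition \ref{p:sketch} with $m-1$ in place of $m$. The first round computes $y=Sp(\X)$, and the output $F(\zeta(y))$ proves the bound on $\cE_1$. A second round can average the single feature
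\[
\phi_2(\x,y)=F(\zeta(y))+\nabla F(\zeta(y))\cdot\big((\x^\alpha)_{\alpha\in\cA}-\zeta(y)\big).
\]
Its average is the first-order Taylor approximation of $F(p(\X))$ at $\zeta(y)$. This proves the bound on $\cE_2$.\qed

\subsection{Proof of Theorem \ref{th:acc}(b)}\label{sec:had}
The assumption implies $d\ge4k$. Let $N$ be the power of two with $d/(2k)<N\le d/k$. Split the first $kN$ coordinates of $\x$ into blocks $\x^{(1)},\dots,\x^{(k)}$ of length $N$. The remaining coordinates are set to zero in the columns that we specify. Give $\R^N$ the inner product $\frac1N\sum_ay_az_a$, and its tensor powers the induced inner products. Put
\[
\Phi(\x)=\x^{(1)}\otimes\dots\otimes\x^{(k)},\qquad f(\X)=\Big\|\frac1n\sum_j\Phi(\x_j)\Big\|^2 .
\]
Then $f\in\cF_s$. Let $\cH$ be the set of the $N-1$ nonconstant rows of the Sylvester--Hadamard matrix. They are orthonormal and orthogonal to $\boldsymbol1$. For $h\in\cH$, put $h^\pm=(\boldsymbol1\pm h)/2\in\{0,1\}^N$. For $h'\in\cH$, the product $\langle h^+,h'\rangle$ is $1/2$ if $h'=h$ and $0$ otherwise.

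Let $J=\lceil2m/N\rceil$. We have $2m/N\le(N/2)^{k-1}$ and $2m/N\le n/3$. Hence $J\le(N-1)^{k-1}$ and $J\le\lfloor n/2\rfloor$. Choose distinct tuples $(h_{j2},\dots,h_{jk})\in\cH^{k-1}$ for $j\in[J]$. Take $v=(v_1,\dots,v_J)$, with $v_j\in[-1,1]^N$, from Proposition \ref{p:coll}(b). Since $NJ\ge2m$, we have $\sum_j\|v_j\|^2\ge J/2$.

Let $Z=0$, and let $A(u)$ contain $\lfloor n/(2J)\rfloor$ copies of each column
\[
\big((\boldsymbol1+v_j(u))/2,\ h_{j2}^+,\dots,h_{jk}^+\big),\qquad j\in[J].
\]
Each $j$ accounts for a fraction $w\ge1/(2J)$ of the columns of $\X_\pm$. The averages of $\Phi$ at $\X_+$ and $\X_-$ differ by
\[
\Delta=w\sum_jv_j\otimes h_{j2}^+\otimes\dots\otimes h_{jk}^+ .
\]
Projecting onto the orthogonal subspaces $\R^N\otimes h_{j2}\otimes\dots\otimes h_{jk}$ gives
\[
\|\Delta\|^2\ge w^24^{1-k}\sum_j\|v_j\|^2\ge\frac{4^{-k}}{2J}.
\]
The second difference of $f$ is $\|\Delta\|^2/2$. By Proposition \ref{p:coll}(a), the error is at least $4^{-k-2}/J$. Finally, $J\le1+4km/d$.\qed

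\subsection{Proof of Theorem \ref{th:acc}(c)}
We need to turn a real linear relation among features into an exact relation with integer coefficients. The following lemma, proved in Appendix \ref{app:sum}, does so with no assumption on the modulus of continuity.

\begin{lem}\label{lem:sum}
Let $\psi:[0,1]^d\to\R^m$ be continuous with $\psi(0)=0$. If $z=\sum_jc_j\psi(\xi_j)$ and $\sum_j|c_j|\le R$, then $z$ is a sum of at most $m(R+m+1)$ vectors of the form $\pm\psi(\x)$.
\end{lem}

Keep $f,\Phi,\cH$ from Section \ref{sec:had}. Let $\cN$ have one round with feature map $\phi$, and put $\psi=\phi-\phi(0)$. Since $2m\le(N-1)^k$, we can choose distinct tuples $(h_{j1},\dots,h_{jk})\in\cH^k$ for $j\in[2m]$. Put $\xi_j=(h_{j1}^+,\dots,h_{jk}^+)$ and $T_j=h_{j1}\otimes\dots\otimes h_{jk}$. Then
\[
\langle\Phi(\xi_j),T_i\rangle=2^{-k}\boldsymbol1_{\{i=j\}},\qquad|\langle\Phi(\x),T_i\rangle|\le2^{-k}\quad(\x\in[0,1]^d).
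\]

The space $\{c\in\R^{2m}:\sum_jc_j\psi(\xi_j)=0\}$ has dimension at least $m$. Its orthogonal projector thus has a diagonal entry of size at least $1/2$, say the $i$-th. The $i$-th column $c$ of the projector is a relation with $c_i\ge1/2$ and $|c|\le\sqrt{2m}$.

Let $\lambda=n/(4\sqrt{2m})\ge20m^2$, and round $\lambda c_j$ toward zero to an integer $n_j$. Then $\sum_j|n_j|\le n/4$. By Lemma \ref{lem:sum} with $R=2m$, the vector
\[
-\sum_jn_j\psi(\xi_j)=\sum_j(\lambda c_j-n_j)\psi(\xi_j)
\]
is a signed sum of at most $4m^2$ values of $\psi$. We obtain a signed list of at most $n/4+4m^2\le n/2$ points on which $\psi$ sums to zero. Put the positive points into $A$ and the negative points into $A'$, and pad both to $\lfloor n/2\rfloor$ columns with zeros. Then $\cN(A,Y)=\cN(A',Y)$ for every block $Y$ of $\lceil n/2\rceil$ columns. Moreover, $\Delta=\frac1n(\sum_A\Phi-\sum_{A'}\Phi)$ satisfies
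\[
\langle\Delta,T_i\rangle\ge\frac{2^{-k}}n\Big(\frac\lambda2-1-4m^2\Big)\ge\frac{2^{-k}\lambda}{4n}=\frac{2^{-k}}{16\sqrt{2m}}.
\]

Let $Y$ consist of copies of one column $\x$, and put $w=\lceil n/2\rceil/n\ge1/2$. For a constant $c_0$ independent of $\x$,
\[
|c_0+2w\langle\Delta,\Phi(\x)\rangle|=|f(A,Y)-f(A',Y)|\le2\|f-\cN\|_\infty .
\]
Expanding $h=h^+-h^-$ in each factor writes $T_i$ as a signed sum of $2^k$ values of $\Phi$, with signs that sum to zero. Therefore $\langle\Delta,T_i\rangle\le2^{k+1}\|f-\cN\|_\infty$. The claim follows from $32\sqrt2\le4^3$.\qed

\subsection{Proof of Theorem \ref{th:zero}}
(a) The first round computes the $D-1$ numbers $y=(p_\alpha)_{1\le|\alpha|\le k}$. Since $2(k+1)>s$, a product $p_\omega$ has at most one factor of degree greater than $k$. By Lemma \ref{lem:exp}, there are polynomials $P_0,P_\beta$ with
\[
f=P_0(y)+\sum_{k<|\beta|\le s}P_\beta(y)\,p_\beta .
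\]
This is the average of the single feature $P_0(y)+\sum_\beta P_\beta(y)\x^\beta$.

(b) Fix $\beta$ with $|\beta|=k+1$. Let $\Theta(\x)\in\R^D$ list $\x^\beta$ and the $\x^\alpha$ with $1\le|\alpha|\le k$. Put
\[
F(z)=\frac1D\Big(z_\beta+\sum_{1\le|\alpha|\le k}z_\alpha^2\Big),\qquad f(\X)=F\Big(\frac1n\sum_j\Theta(\x_j)\Big).
\]
Then $f\in\cF_s$. No nontrivial combination of these monomials is constant, so the vectors $\partial_a\Theta(\xi)$ with $\xi\in(0,1)^d$ span $\R^D$. Choose a basis $\partial_{a_i}\Theta(\xi_i)$, $i\in[D]$. By the inverse function theorem, for small $\gamma>0$ the map
\[
G(u)=\sum_{i=1}^D\Theta(\xi_i+\gamma u_i\boldsymbol e_{a_i})
\]
is injective on the closed unit ball, and its arguments stay in the cube.

Apply Proposition \ref{p:coll}(a) on $\mathbb S^{D-1}$, with $Z=0$ and with $\lfloor n/(2D)\rfloor$ copies of each $\xi_i+\gamma u_i\boldsymbol e_{a_i}$ in $A(u)$. The three values of $f$ are those of $F$ at $wG(u)$, $wG(-u)$ and their midpoint, for some $w\in[\frac1{2D},\frac1D]$. Suppose that they are equal. The second difference then vanishes, so $G(u)$ and $G(-u)$ agree in every coordinate $\alpha$. Equality of the first two values makes them agree in the coordinate $\beta$ too. This contradicts injectivity.

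The largest of the three values minus the smallest is thus a positive continuous function on the compact set $\mathbb S^{D-1}\times[\frac1{2D},\frac1D]$. Half of its minimum is the required constant $c(d,s)$.\qed

\section{Discussions}\label{sec:dis}

\subsection{Uniform Attention vs.\ General Attention}
The lower bounds apply whenever the columns interact only through sums of continuous features. This includes stacked Deep Sets, Sumformers, and linear attention, provided that every summed scalar is counted. They do not apply to softmax attention with queries that depend on the column.

\subsection{Discussion on the Feed-Forward Layers}
Theorem \ref{th:deg}(a) bounds every dimension of the network. Theorems \ref{th:acc}(a) and \ref{th:zero}(a) bound the capacity, and through Lemma \ref{lem:eq} the width and the depth. They do not bound the hidden size.

\subsection{Discussion on Sharpness}
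The orders $d\log s$ and $d/\varepsilon$ are each sharp when the other parameter is fixed. We have not determined the joint dependence on $s$ and $\varepsilon$, and the exponent $6$ is not optimized. For $n<s^2$, our capacity bound is only $\min\{Cs^2d/\varepsilon,\,2nd+1\}$. For one round and fixed degree, a factor $\sqrt d$ remains between parts (a) and (c) of Theorem \ref{th:acc}.

\appendix

\section{Basic Facts}

\begin{fact}[\cite{Yar17,TI25}]\label{f:mult}
For $0<\gamma<1/2$, there is a ReLU network $[0,1]^2\to[0,1]$ of width at most $C$ and depth at most $C\log(1/\gamma)$ that differs from $xy$ by at most $\gamma$.
\end{fact}

\begin{fact}[\cite{Ami23}]\label{f:inj}
There is a continuous $\phi:[0,1]^d\to\R^{2nd+1}$ such that $\sum_j\phi(\x_j)$ determines $\X$ up to the order of its columns. By compactness, every continuous column-symmetric function is therefore a pooling network with one round and capacity $2nd+1$.
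\end{fact}

The Gaussian width of a bounded set $V$ in a Euclidean space is $\mathrm{gw}(V)=\E\sup_{z\in V}\langle g,z\rangle$, where $g$ is a standard Gaussian vector.

\begin{fact}[{\cite[Sections 8.1, 8.3 and 9.4]{Ver18}}]\label{f:width}
\begin{enumerate}
\item[(a)] Let $w$ be a probability vector on a finite set. For a family of subsets of VC dimension at most $d$, the vectors $(\sqrt{w_\alpha}\boldsymbol1_{\{\alpha\in U\}})_\alpha$, with $U$ in the family, have Gaussian width at most $C\sqrt d$.
\item[(b)] For every bounded set $V\ni0$, there is a linear subspace of codimension at most $m$ whose intersection with $V$ has diameter at most $C\,\mathrm{gw}(V)/\sqrt m$.
\end{enumerate}
\end{fact}

Part (a) is Dudley's entropy integral applied to the covering bound $(2/\varepsilon)^{Cd}$ for VC classes. Part (b) is the $M^*$ bound.

\begin{fact}[Symmetrization and the maximal inequality; see \cite{BLM13}]\label{f:sym}
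Let $\theta_1,\dots,\theta_M$ be independent copies of a finitely valued random variable $\theta$, and let $\tau_1,\dots,\tau_M$ be independent uniform signs. For every class $\mathcal G$ of functions with values in $[-1,1]$,
\[
\E\sup_{g\in\mathcal G}\Big|\frac1M\sum_lg(\theta_l)-\E g(\theta)\Big|\le2\,\E\sup_{g\in\mathcal G}\Big|\frac1M\sum_l\tau_lg(\theta_l)\Big|.
\]
If $\mathcal G$ is finite, the last expectation is at most $\sqrt{2\log(2|\mathcal G|)/M}$.
\end{fact}

\section{Proof of Lemma \ref{lem:eq}}\label{app:eq}

Put $\x_{n+1}=0$. Suppose that, before the $t$-th active layer, column $j$ equals $\Psi(\x_j,y_{<t})$ for a continuous $\Psi$ that does not depend on $j$. Factor $W=UV$, where $V$ has $\operatorname{rank}W$ rows, and let $\phi_t=V\Psi$. The layer adds $U(ny_t+\phi_t(0,y_{<t}))/(n+1)$ to every column. This is a continuous function of $y_{\le t}$. Feed-forward layers preserve the assumed form, so the first assertion follows by induction.

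For the converse, the average of
\[
\tilde\phi_t(\x,y_{<t})=\tfrac{n+1}n\,\phi_t(\x,y_{<t})-\tfrac1n\,\phi_t(0,y_{<t})
\]
over all $n+1$ columns equals $y_t$. Reserve $d$ rows for the input, $m$ for features, $m$ for averages, and one for the output. The feed-forward layer of block $t$ writes an approximation of $\tilde\phi_t$, and the attention layer of block $t+1$ writes its average. The last feed-forward layer writes an approximation of $\rho$. ReLU networks with one hidden layer approximate continuous maps uniformly on compact sets. By continuity, the resulting Transformers converge uniformly to $\cN$.\qed

\section{Proof of Lemma \ref{lem:exp}}\label{app:exp}

For $r\le n$, let $U_{\alpha_1,\dots,\alpha_r}$ be the average of $\x_{j_1}^{\alpha_1}\cdots\x_{j_r}^{\alpha_r}$ over distinct $j_1,\dots,j_r$. This is a normalized version of the rank-$r$ monomial column-symmetric polynomial of \cite{TI25}. Averaging $f$ over column permutations writes it as a combination of such polynomials, with $r\le s$ and degree at most $s$. If $f\in\cF_s$, the coefficients are nonnegative and sum to at most one.

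Summing over the last index gives the recursion of \cite[Lemma 3]{TI25} in the form
\[
(n-r)\,U_{\alpha_1,\dots,\alpha_r,\beta}=n\,U_{\alpha_1,\dots,\alpha_r}\,p_\beta-\sum_{t=1}^rU_{\alpha_1,\dots,\alpha_t+\beta,\dots,\alpha_r}\qquad(r<n).
\]
By induction, $U_{\alpha_1,\dots,\alpha_r}$ is a combination of products of at most $r$ power sums, of the same total degree. The absolute values of its coefficients sum to at most $\prod_{i<r}\frac{n+i}{n-i}$. For $r\le s$ and $n\ge s^2$, this is at most $\exp\big(\frac{s(s-1)}{n-s+1}\big)\le e$. Padding the products with $p_0=1$ and normalizing the coefficients gives \eqref{eq:exp}.\qed

\section{Proof of Lemma \ref{lem:sum}}\label{app:sum}

We may assume that the image of $\psi$ spans $\R^m$, since otherwise we can work in its span. Choose $\x_1,\dots,\x_m$ that maximize $|\det(\psi(\x_1),\dots,\psi(\x_m))|$, and change coordinates so that $\psi(\x_i)=\boldsymbol e_i$. By Cramer's rule, $\psi$ takes values in $[-1,1]^m$. Hence $z\in[-R,R]^m$.

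The path $t\mapsto\psi(t\x_i)$ joins $0$ to $\boldsymbol e_i$. Therefore the map $(t_1,\dots,t_m)\mapsto\sum_i\psi(t_i\x_i)$ on $[0,1]^m$ induces a continuous self-map of the torus $\R^m/\mathbb Z^m$. Straightening the paths gives a homotopy to the identity. So this map has degree one and is onto. It follows that $z=\sum_i\psi(t_i\x_i)+\sum_in_i\psi(\x_i)$ for some $t_i\in[0,1]$ and integers $n_i$. Comparing coordinates gives $|n_i|\le R+m$, so at most $m+m(R+m)$ signed terms occur.\qed

\end{document}
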